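\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\G}{\mathcal{G}}
\title{A polynomial-time algorithm for random 3-SAT at density 3.54}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that there is a randomized polynomial-time algorithm that, with high
probability, satisfies a random 3-SAT formula with $n$ variables and
$\lfloor3.54n\rfloor$ clauses. The best previous algorithmic bound, 3.52,
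dates from 2003. We also prove that, for some $\eta>0$ and every fixed
$p\leq2/5+\eta$, random $(2+p)$-SAT can be solved in the same sense at every
fixed density below its threshold $1/(1-p)$. The unit clause algorithm reaches
this threshold only for $p\leq2/5$.

Both results follow from a duality theorem. A random formula can be efficiently
reduced to a random formula with other clause densities unless a system of prices
on constraints obstructs the reduction. These prices obey cavity equations on a
Galton--Watson tree, where they can be estimated. The algorithms depend on
finitely many constants that we prove to exist but do not compute.
\end{abstract}

\section{Introduction}
In a random $k$-SAT formula the clauses are independent. Each consists of $k$
distinct variables, chosen uniformly among $n$, with fair independent signs. The
\emph{density} is the number of clauses divided by $n$. In random $(2+p)$-SAT, a
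fraction $p$ of the clauses have length three and the others have length two. An
event holds \emph{with high probability} if its probability tends to one as
$n\to\infty$.

The satisfiability threshold of random 3-SAT is now known. Carenini~\cite{Car}
proved that it exists, Vorobyev~\cite{Vor} bounded it above by $4.268$, and
Achlioptas and Vorobyev~\cite{AV} showed that it equals $4.26678\ldots$.
These proofs give no efficient way to find a satisfying assignment. We study
that search problem.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, with high probability,
finds a satisfying assignment of a random 3-SAT formula with $n$ variables and
$\lfloor3.54n\rfloor$ clauses.
\end{theorem}

\begin{theorem}\label{thm:mixed}
There is $\eta>0$ with the following property. For every fixed
$0\leq p\leq2/5+\eta$ and $\alpha<1/(1-p)$, some randomized polynomial-time
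algorithm finds, with high probability, a satisfying assignment of a random
$(2+p)$-SAT formula of density $\alpha$.
\end{theorem}

The bound on $\alpha$ is optimal, because above $1/(1-p)$ the 2-clauses alone are
unsatisfiable with high probability~\cite{CR}. Both theorems are existence
statements. Each algorithm is described by a finite list of constants, independent
of $n$, which we obtain by a separation argument. We do not compute this list or
$\eta$, and we do not suggest that the algorithms are practical.

\paragraph{Bounds for algorithms.}
Chao and Franco~\cite{CF} showed that the unit clause rule succeeds with positive
probability below density $8/3$. Frieze and Suen~\cite{FS} reached $3.003$.
Achlioptas and Sorkin~\cite{AS} reached $3.26$ by optimizing over myopic rules
that set one or two variables at a time. Rules based on literal degrees reached
$3.52$ in 2003, in work of Hajiaghayi and Sorkin~\cite{HS} and of Kaporis,
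Kirousis, and Lalas~\cite{KKL}. To our knowledge this has remained the best proved
bound. Survey propagation~\cite{MPZ} goes much further in experiments.

For mixed formulas, Achlioptas, Kirousis, Kranakis, and Krizanc~\cite{AKKK} proved
that the unit clause rule succeeds with positive probability up to $1/(1-p)$ when
$p\leq2/5$. Monasson and Zecchina~\cite{MZ} estimated that the threshold remains
$1/(1-p)$ until $p\approx0.41$, and asked how the algorithm should then be
modified. Biroli, Monasson, and Weigt~\cite{BMW} argued that this range ends at
$2/5$. Theorem~\ref{thm:mixed} shows that it extends further, even for efficient
algorithms.

\paragraph{Approach.}
A myopic algorithm sets the variables it inspects, which keeps the remaining
formula uniformly random. Our algorithms may also put inspected variables back.
For example, inspect both variables of a 2-clause and satisfy the clause through
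the literal that does less damage. Once the clause is gone, the other variable
can be returned to the formula, provided that the returned variables have the
right statistics.

We do not design such a strategy. By duality, one exists unless it is obstructed by
an additive, monotone \emph{price} on constraints. The model for a price is the
increase in the minimum number of violated clauses when one constraint is added.
This is the quantity used in the energetic interpolation of Achlioptas and
Menchaca-M\'endez~\cite{AMM} and Vorobyev~\cite{Vor}. Their proofs choose one trial
system and deduce unsatisfiability. Ours establishes an inequality for all prices
and deduces an algorithm. Duality between conversions and additive monotone
functions is familiar from resource theories~\cite{Fritz}. The use of a little
backtracking to obtain high probability goes back to~\cite{FS}.

\paragraph{Proof outline.}
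Section~\ref{sec:prices} defines prices and states the duality theorem, which is
proved in Section~\ref{sec:alg}. Section~\ref{sec:tree} conditions prices on the
neighbourhood of a literal. Section~\ref{sec:unit} bounds the price of a unit
clause from below, and a finite calculation in Section~\ref{sec:cert} then gives
Theorem~\ref{thm:main}. Section~\ref{sec:mixed} shows that all prices vanish near
the threshold at $p=2/5$, which gives Theorem~\ref{thm:mixed}.

\section{Constraints and their prices}\label{sec:prices}
\subsection{Expanding one port}
A \emph{constraint} $g$ is a monotone Boolean function that is true when all its
inputs are true. We call the inputs \emph{ports}, write $|g|$ for their number, and
identify constraints that differ by a permutation of ports. Let $C_j$ be the
disjunction of $j$ ports. Let $g\otimes g'$ be the conjunction of $g$ and $g'$ on
disjoint ports.

A constraint is \emph{proper} if it is true whenever at most one port is false.
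Separating the ports that $g$ forces to be true gives a unique decomposition
$g=C_1^{\otimes j}\otimes g^\circ$ with $g^\circ$ proper.

Fix $0<r<1$ and $s>0$. These parameters describe a formula with $rn$ clauses of
length two and $2sn/3$ of length three. A literal then occurs on average in $r$
clauses of the first kind and $s$ of the second. A \emph{bundle} is the
conjunction, on new ports, of $\Pois(r)$ copies of $C_1$ and an independent
$\Pois(s)$ number of copies of $C_2$. The \emph{expansion} of $g$ at a port $z$ is
the random constraint
\[
 g^z=\exists z\,\bigl[g\wedge(\neg z\vee X)\wedge(z\vee Y)\bigr],
\]
where $X,Y$ are independent bundles. If $g$ is proper, so is $g^z$. Indeed, take
$z$ false if the single false port lies in $X$, and take $z$ true otherwise.

\subsection{Prices}
A \emph{price} at $(r,s)$ is a real function $f$ on constraints with the following
properties, where $k_j=f(C_j)$.
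\begin{itemize}
\item[(P1)] $f(g\otimes g')=f(g)+f(g')$, and $f(g)=0$ if $g$ is identically true.
\item[(P2)] $f(g')\geq f(g)$ if $g'$ implies $g$ on the same ports.
\item[(P3)] $\E f(g^z)=f(g)+rk_2+\frac{4s}3k_3$ for every $g$ and $z$.
\end{itemize}
Property (P3) has the form of the balance between a new variable and its clauses
in the scheme of Aizenman, Sims, and Starr~\cite{ASS}. The first two properties
give $0\leq f(g)\leq|g|k_1$ and $k_1\geq k_2\geq k_3$. Taking $g=C_1$ in (P3) gives
\begin{equation}\label{eq:euler}
 \frac{4s}3\,k_3=(s-r)k_2-(1-r)k_1.
\end{equation}

\subsection{The duality theorem}
A \emph{profile} is a finite formal sum $x=\sum x_g[g]$ of proper constraints with
$x_g\geq0$. In a random instance on $n$ variables, every port of every constraint
holds an independent uniform literal. The profile $x$ is \emph{easy} if some
randomized polynomial-time algorithm satisfies such an instance with high
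probability whenever it has at most $x_gn$ copies of each $g$. We call $(r,s)$ easy
if $r[C_2]+\frac{2s}3[C_3]$ is easy.

Variables may repeat within a clause in this model. With $O(n)$ clauses, the
probability of no such repetition is bounded below. Conditioning on this event
gives the model of the introduction, so it suffices to treat the present one.

\begin{theorem}\label{thm:dual}
Let $(r(t),s(t))$, $0\leq t\leq1$, be a continuously differentiable path in
$(0,1)\times(0,\infty)$. Suppose that for each $t$ there is $c>0$ such that every
price at $(r(t),s(t))$ satisfies
\begin{equation}\label{eq:direction}
 r'(t)k_2+\tfrac23s'(t)k_3\geq ck_2.
\end{equation}
If $(r(1),s(1))$ is easy, then $(r(0),s(0))$ is easy.
\end{theorem}

Our paths are traversed with $s$ decreasing. If
\begin{equation}\label{eq:ode}
 -\frac{dr}{ds}=\frac{s-r-\lambda(1-r)}{2s},
\end{equation}
then~\eqref{eq:euler} shows that the left side of~\eqref{eq:direction} is a
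positive multiple of $k_1-\lambda k_2$. We therefore need lower bounds on
$k_1/k_2$.

\section{From prices to algorithms}\label{sec:alg}
Fix $(r,s)$ and put $x^0=r[C_2]+\frac{2s}3[C_3]$ and
$\omega=r[C_2]+\frac{4s}3[C_3]$. Write $x\to y$ if $x$ is easy whenever $y$ is
easy. An algorithm can always add random constraints to its input, so we may
assume that the input has the largest permitted counts. Every reduction below has
slack, so the constants that it uses can be taken rational.

\subsection{Moves}
Consider the Banach space of formal sums of proper constraints with norm
$\|x\|=\sum|g|^2|x_g|$. The constraint with no ports is the zero vector. Extend the
bracket to all constraints by
\begin{equation}\label{eq:unitvector}
 [C_1]=\frac{s[C_2]-\omega}{1-r},\qquad
 [C_1^{\otimes j}\otimes g^\circ]=j[C_1]+[g^\circ].
\end{equation}
The following vectors are \emph{moves}. In each of them $g$ is proper.
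\begin{itemize}
\item[(M1)] $\pm([g\otimes g']-[g]-[g'])$ for proper $g'$, and $\pm[g]$ for
identically true $g$.
\item[(M2)] $[g']-[g]$ for any constraint $g'$ that implies $g$.
\item[(M3)] $\pm(\E[g^z]-[g]-\omega)$.
\end{itemize}

\begin{lemma}\label{lem:separate}
If $v_2k_2+v_3k_3\geq0$ for every price, then $v_2[C_2]+v_3[C_3]$ lies in the
closed convex cone generated by the moves.
\end{lemma}
\begin{proof}
Otherwise the Hahn--Banach theorem gives a continuous linear functional $\ell$ that
is nonnegative on all moves and negative on this vector. We show that
$f(g)=\ell([g])$ is a price, which is a contradiction.

After removing the ports forced by $g$, property (P2) follows from (M2). Property
(P1) follows in the same way from (M1), and (P3) follows from (M3) when $z$ is not
forced. If $z$ is forced, (P3) reduces to
$r[C_1]+s[C_2]=[C_1]+\omega$, which is~\eqref{eq:unitvector}.
\end{proof}

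\subsection{Rounds}
The incidence graph of an instance joins each constraint to the variable at each
of its ports.

\begin{lemma}\label{lem:orient}
In a connected subgraph of the incidence graph with at most one cycle, the
variables can be assigned so that each constraint has at most one false port in
the subgraph.
\end{lemma}
\begin{proof}
Orient the cycle cyclically and all other edges away from it. If there is no
cycle, orient all edges away from one constraint. Every vertex has at most one
incoming edge. Give each variable the value that makes its incoming edge true.
\end{proof}

Assume now that the constraints lie in a finite family $\G$ containing $C_2$ and
$C_3$, and that the profile is within a small distance $\tau$ of $x^0$. In this
section a \emph{clause} means a copy of $C_2$ or $C_3$. A \emph{query} at a port
reveals its variable and all occurrences of that variable. After any adaptive
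sequence of queries, the unrevealed ports hold independent uniform literals of the
unqueried variables.

A \emph{round} starts from one constraint and removes the variables that it
queries. The starting constraint and those met by its queries are \emph{touched}.
To \emph{propagate} a queue of ports, repeatedly take a port from the queue, query
it, and make it true. A newly met clause is deleted if this value satisfies it. A
3-clause that loses a literal is kept as a 2-clause. Any other newly met constraint
is deleted, and its remaining ports join the queue.

A \emph{collision} is a further occurrence of the queried variable in a constraint
that is already touched. A second occurrence in a newly met constraint also counts.
To \emph{reset} a round, cancel the values that it has assigned and apply
Lemma~\ref{lem:orient} to its touched constraints and queried variables. Then
delete these constraints and propagate all their unrevealed ports. This satisfies
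them, because they are proper. We reset at the first collision of a round and give
up at the second. The graph therefore has at most one cycle at every reset.

A query adds $r+O(\tau)$ ports to the queue on average. The constant here does not
depend on $\G$, because of the weight $|g|^2$ in the norm. For small $\tau$,
propagation is thus dominated by a subcritical branching process with exponential
moments. Our rounds have at most two resets, so a round touches $O(\log n)$ ports
with probability $1-O(n^{-3})$. It has a collision with probability
$O(n^{-1}\log^2n)$, and two collisions with probability $O(n^{-2}\log^4n)$.

Over $O(n)$ rounds, the following therefore hold with high probability. We never
give up. The rounds with a collision change the counts by $o(n)$. By Azuma's
inequality, each count follows the sum of its conditional mean increments up to
$o(n)$. Given its counts, the output is a random instance, and any solution of the
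output extends efficiently to the input.

\begin{lemma}\label{lem:dispose}
There are $K,\tau>0$, depending only on $(r,s)$, such that
$x\to y+K\|x-y\|[C_2]$ for all profiles $x,y$ within distance $\tau$ of $x^0$.
\end{lemma}
\begin{proof}
As long as some type $g\neq C_2$ has density above $y_g$, delete a copy and
propagate all its ports. With $n'$ variables left, a query meets a given constraint
with probability at least $1/n'$. Thus only the density of $C_2$ can drift upward,
and type $g$ starts at most $(x_g-y_g)_+n+o(n)$ rounds. Each of these makes
$O(|g|)$ queries on average. Each query raises the density of $C_2$ by $O(1/n)$ on
average. The implied constants depend only on $(r,s)$.
\end{proof}

\subsection{Carrying out a move}
\begin{lemma}\label{lem:move}
Let $v$ be a move and $\delta>0$. For every sufficiently large finite family $\G$
there is $\tau>0$ with the following property. If $x$ is a profile on $\G$ with
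$\|x-x^0\|<\tau$ and $x_g\geq3t>0$ for all $g\in\G$, then $x\to y$ for some profile
$y$ on $\G$ with $\|y-x-tv\|\leq\delta t$.
\end{lemma}
\begin{proof}
The hypotheses imply $t\leq\tau$. Constants in $O(\tau)$ may now depend on $\G$ and
$v$. The moves (M1) only regroup constraints, or add or delete trivial ones.

For (M2), write $g'=C_1^{\otimes j}\otimes g'^\circ$. In each of $tn$ rounds, replace
a copy of $g$ by $g'^\circ$ and propagate the $j$ forced ports. Up to $O(\tau)$, a
round makes $j/(1-r)$ queries on average. A query meets on average $2r$ clauses of
length two and $2s$ of length three, returns $s$ clauses of length two, and removes
one variable. Its mean effect on the profile is therefore
\[
 n^{-1}\bigl((s-2r)[C_2]-2s[C_3]+x^0+O(\tau)\bigr)
 =n^{-1}\bigl(s[C_2]-\omega+O(\tau)\bigr).
\]
By~\eqref{eq:unitvector}, the total effect is $tv+O(\tau t)$.

For (M3), put $e=\E[g^z]-[g]-\omega$ and let $e_\G$ be its restriction to $\G$.
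First let $v=e$. In each of $tn$ rounds, query the port $z$ of a copy of $g$.
Suppose that the query meets only clauses, has no collision, and reveals an
expansion belonging to $\G$. Then replace the touched constraints by this
expansion. The variable is assigned afterwards, once the values of the ports are
known. In every other case, reset the round.

The revealed clause counts are binomial, with means within $O(\tau)$ of those of a
bundle. The total effect is thus $te_\G+O(\tau t)$, plus a change in the two clause
densities caused by expansions outside $\G$. This change is at most
$t\,\E[|g^z|;\,g^z\notin\G]$ times a constant depending on $(r,s)$. Choose $\G$
large and then $\tau$ small.

Finally let $v=-e$. Here we put variables back. Set
$y=x-te_\G+(\delta t/8)[C_2]$. The algorithm generates its own random instance of
$y$ on $N$ variables. It queries the port $z$ in $\lfloor tN\rfloor$ copies of $g$,
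and then further variables until exactly $\lfloor tN\rfloor$ have been queried.
Call one of these copies \emph{regular} if the other occurrences of its queried
variable lie in clauses, and the copy and each of these clauses have just one
revealed port. All but a fraction $O(\tau)$ are regular.

View each regular copy, together with its clauses, as one constraint $g^z$. Keep
those that belong to $\G$, and keep all constraints with no revealed port. With
high probability they contain a random instance, on $N-\lfloor tN\rfloor$
variables, of a fixed profile $y'=y+te_\G+O(\tau t)$.

Now take an input of profile $y'$ on $n$ variables, and choose $N$ with
$N-\lfloor tN\rfloor=n$. Substitute the literals of the input into the
corresponding unrevealed ports. Those ports held independent uniform literals, so
the law of the large instance is unchanged. Each of its solutions restricts to a
solution of the input. Hence $y'\to y$. Since
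$y'=x+(\delta t/8)[C_2]+O(\tau t)$, Lemma~\ref{lem:dispose} gives $x\to y'$ for small
$\tau$.
\end{proof}

\subsection{Following the path}
\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $x^0$ be a point of the path, with tangent vector $w$ and constant $c$. Put
$\delta=c/(6K)$. By Lemma~\ref{lem:separate}, there are finitely many moves $v_i$
and numbers $a_i>0$ with
\[
 \Bigl\|w-c[C_2]-\sum a_iv_i\Bigr\|<\delta.
\]
Apply Lemma~\ref{lem:move} to these moves with accuracy $\delta/\sum a_i$ and a
common family $\G$.

Let $x$ be a profile of clauses close to $x^0$, and let $t$ be small. Add the stock
$b=Mt\sum_{g\in\G}[g]$. For a large constant $M$, we can then carry out the moves in
turn, in amounts $a_it$. The resulting profile is within $2\delta t$ of
$x+b+t(w-c[C_2])$. For any combination $w'$ of $[C_2]$ and $[C_3]$ with
$\|w'-w\|\leq\delta$, Lemma~\ref{lem:dispose} now gives
\[
 x+b\ \to\ x+b+t\bigl(w'-\tfrac c2[C_2]\bigr).
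\]
The stock is restored, so the step can be repeated while we remain near $x^0$.
Repeat it $T/t$ times, and then remove the stock by Lemma~\ref{lem:dispose}. If $t$
is so small that $K\|b\|\leq cT/2$, we obtain $x\to x+Tw'$.

Thus every parameter value has a neighbourhood in which each point of the path
reduces to each later point. By compactness, finitely many such reductions join the
endpoints. Each takes polynomial time and changes the number of variables by a
bounded factor.
\end{proof}

\begin{corollary}\label{cor:base}
Every $(r,s)\in(0,1)^2$ is easy, and so is $(0.991,1.2)$.
\end{corollary}
\begin{proof}
If $2r+4s<1$, the incidence graph is subcritical. With high probability each
component has at most one cycle, and Lemma~\ref{lem:orient} gives a solution.

By~\eqref{eq:euler} and $k_1\geq k_2$, every price satisfies
$\frac23k_3\leq(s-1)k_2/(2s)$. For $s<1$ this forces $k_2=k_3=0$, so
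Theorem~\ref{thm:dual} applies to every segment in $(0,1)^2$.

From $(0.991,1.2)$, follow $-dr/ds=(s-1)_+/(2s)+10^{-4}$ down to $s=0.9$. The same
inequality verifies~\eqref{eq:direction}. The increase in $r$ is
$(0.2-\log1.2)/2+3\cdot10^{-5}<0.009$, so the endpoint is easy.
\end{proof}

\section{Prices on the random tree}\label{sec:tree}
Expanding a port, then all the new ports, and so on, produces a Galton--Watson
\emph{tree} $L=(X,Y)$. From now on, a bundle is a collection of $\Pois(r)$ single
trees and $\Pois(s)$ pairs of trees, all independent. We call its members
\emph{clauses}, and the single trees \emph{unit clauses}. The bundle $X$ must hold if
the root literal is true, and $Y$ must hold if it is false. The negated literal is
$\bar L=(Y,X)$. We write $Y+c$ for the bundle with an extra clause $c$.

We use the Mecke formula for Poisson processes: for a nonnegative or integrable
$\varphi$ and an independent tree $L'$,
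\[
 \E\sum_{L'\in Y}\varphi(L',Y-L')=r\,\E\varphi(L',Y).
\]
The same holds for pairs of trees, with $s$ in place of $r$.

Fix a price $f$. Attach independent trees $L_1,\ldots,L_j$ to the ports of $g$ and
truncate them at finite depths. Take the price of the expanded constraint, and
subtract the price obtained when $g$ is replaced by the identically true
constraint. By (P3), this difference is a martingale as further ports are expanded.
By (P1) and (P2), it is nonnegative, additive, and monotone in $g$. It converges
almost surely, and we denote its limit by $f(g\mid L_1,\ldots,L_j)$.

These martingales are bounded in $L^2$. To see this, let $u_d$ be the one for $C_1$
at depth $d$. Then $u_{d+1}$ is at most the sum of the depth-$d$ prices of the
clauses of $X$. The price of a pair is at most $\min(u_d,u_d')$, whose square is at
most $u_du_d'$. Hence
\[
 \E u_{d+1}^2\leq(rk_1+sk_2)^2+r\,\E u_d^2+sk_1^2,
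\]
and $r<1$ gives a uniform bound. The martingale for $g$ is at most the sum of those
for its ports. In particular, $f(g\mid L_1,\ldots,L_j)$ has mean $f(g)$ and does not
depend on the order of expansion.

Write $u(c)$ for the conditional price of a clause $c$. Thus $u(L)$ has mean $k_1$.
For a pair we also write $k(L,L')$, which has mean $k_2$. Put
$a(X)=\sum_{c\in X}u(c)$, and let $m(X,Y)$ be the conditional price of the
constraint $X\vee Y$. The function $m$ is symmetric and vanishes when either bundle
is empty.

Expanding $z$ in the constraints $z$, $z\vee c$, and ``true'' gives $X$,
$X\vee(Y\wedge c)$, and $X\vee Y$, respectively. Therefore, almost surely,
\begin{align}
 u(L)&=a(X)-m(X,Y),\label{eq:u}\\
 m(X,Y+c)-m(X,Y)&=u(L\vee c)\in[0,\min(u(L),u(c))].\label{eq:m}
\end{align}
Here $u(L\vee c)$ is the conditional price of the longer clause. It equals
$k(L,L')$ if $c=L'$, and it has mean $k_3$ if $c$ is a pair. In particular,
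\begin{equation}\label{eq:two}
 u(L)-u(\bar L)=a(X)-a(Y),\qquad k(L,L')=u(X,Y)-u(X,Y+L').
\end{equation}

\section{The price of a unit clause}\label{sec:unit}
Define
\begin{gather}
 q=1-\frac r2+\frac{r^2}6,\qquad \kappa=\frac{4+rq}{2+q},\qquad
 P=\sqrt{\frac{s}{\pi(1-0.828r)}},\label{eq:q}\\
 \iota(h)=hP-\frac{h^3}{16\sqrt{\pi s}}
 \Bigl(1-\frac r4+\Bigl(1-\frac r2\Bigr)\frac{3h^2}{8s}\Bigr).\label{eq:iota}
\end{gather}

\begin{proposition}\label{prop:unit}
If $h_0,h_1>0$ and $h_0^2+q(2+q)h_1^2\leq4$, every price at $(r,s)$ satisfies
\[
 k_1\geq\min\bigl\{\tfrac83,\ \iota(h_0),\ \kappa+\iota(h_1)\bigr\}\,k_2.
\]
\end{proposition}

\subsection{Good and bad literals}
Fix $\varepsilon>0$. To avoid ties, mark the root of every subtree with an
independent standard normal variable $G$, which changes sign under
$L\mapsto\bar L$. Define a score by
\begin{equation}\label{eq:V}
 V(L)=\varepsilon G+\sum_{c\in X}v(c)-\sum_{c\in Y}v(c),
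\end{equation}
where $v(c)=u(c)$ for a pair and $v(L')=V(L')_+$ for a unit clause.

To construct $V$, iterate~\eqref{eq:V} from zero. The iterates are odd under
$L\mapsto\bar L$, and $(x_+-y_+)^2+(x_--y_-)^2\leq(x-y)^2$. The mean square
difference of successive iterates therefore contracts by the factor $r$. The limit
$V$ has a continuous symmetric law.

Call $L$ \emph{good} if $V(L)<0$ and \emph{bad} otherwise. Let $\xi(L)$ be the
probability that an independent score is smaller than $V(L)$ in absolute value.

\begin{lemma}\label{lem:supply}
$k_1\geq\E V_++\E[(2+r\xi)u;\ \mathrm{good}]-\varepsilon/(1-r)$.
\end{lemma}
\begin{proof}
Put $d=u-V_+$. For good $L$ we have $d=u$. For bad $L$, equations~\eqref{eq:two}
and~\eqref{eq:V} give
\[
 d(L)=u(\bar L)+\sum_{L'\in X}d(L')-\sum_{L'\in Y}d(L')-\varepsilon G.
\]
Let $\chi:\mathbb R\to[0,1]$ be nondecreasing and zero on $(-\infty,0]$. The function
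$T\chi(y)=\E[\chi(V+y_+)-\chi(V-y_+)]$ has the same properties. By the Mecke formula,
\[
 \E[d\,\chi(V)]\geq\E[u\,\chi(-V)]+r\,\E[d\;T\chi(V)]-\varepsilon.
\]
Iterate from $\chi=\ind_{(0,\infty)}$, for which $T\chi(y)=\Prob(|V|<y)$. The
remainder tends to zero, and all terms involving $u$ are nonnegative. Keeping the
first two gives
$\E[d;\ \mathrm{bad}]\geq\E[(1+r\xi)u;\ \mathrm{good}]-\varepsilon/(1-r)$.
Finally, $k_1=\E V_++\E d$.
\end{proof}

\subsection{Pairs containing a good literal}
Let $R(L)$ count the bad unit clauses of $Y$ whose deletion leaves a good tree. If
$R(L)\geq1$, then $L$ is itself good. For independent scores $V,V',V''$, the Mecke
formula and symmetry give
\[
 \E R=\frac r4,\qquad
 \E R(R-1)=r^2\,\Prob\bigl(V_+<\min(V',V'')\bigr)=\frac{r^2}6.
\]
Thus $\Prob(R\geq1)\geq r/4-r^2/12=(1-q)/2$. Choose a subset $\mathcal A$ of
$\{R\geq1\}$ with probability exactly $(1-q)/2$. The other good trees form a set
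$\mathcal B$ of probability $q/2$.

Define nonnegative weights $w(L,L')$ as follows. Put $w=0$ if $L$ is bad, and
$w=16/3$ if $L\in\mathcal A$. For $L\in\mathcal B$, put
\[
 w(L,L')=\begin{cases}
 2\kappa,&L'\text{ bad},\\
 \kappa+r,&L'\in\mathcal B,\ |V(L')|<|V(L)|,\\
 \kappa-r,&L'\in\mathcal B,\ |V(L')|>|V(L)|,\\
 0,&L'\in\mathcal A.
 \end{cases}
\]
Note that $5r/3\leq(4+r)/3\leq\kappa\leq2$. Hence $w\geq2\kappa$ whenever $L$ is
good and $L'$ is bad. Let $\bar w(L)$ be the average of $w(L,L')$ over $L'$. The
second identity in~\eqref{eq:two} and the Mecke formula give
\[
 \E[wk]\leq\E\bigl[(\bar w-2\kappa R/r)\,u\bigr].
\]
On $\mathcal A$, the coefficient of $u$ is at most $16/3-2\kappa/r\leq2$. On
$\mathcal B$, it is at most $\kappa+(\kappa-r)q/2+r\xi=2+r\xi$.

Since $k$ is symmetric, we may replace $w$ by
$W=\frac12(w(L,L')+w(L',L))$. Lemma~\ref{lem:supply} then yields
\begin{equation}\label{eq:select}
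 k_1\geq\E V_++\E[Wk]-\varepsilon/(1-r).
\end{equation}
We have $W\geq8/3$ on pairs that meet $\mathcal A$. We have $W=\kappa$ on pairs that
meet $\mathcal B$ but not $\mathcal A$, and these have probability $q(2+q)/4$. The
remaining pairs consist of two bad trees and have probability $1/4$.

\subsection{The mean positive score}
\begin{lemma}\label{lem:score}
If $h=h(L,L')\geq0$ is bounded and $\E h^2\leq1$, then $\E V_+\geq\E[k\,\iota(h)]$.
\end{lemma}
\begin{proof}
Let $N$ be the total size of a Galton--Watson tree with $\Pois(r)$ offspring. The
number $z=\E e^{-xN}$ is the unique solution in $(0,1]$ of
\begin{equation}\label{eq:borel}
 x=-\log z-r(1-z).
\end{equation}
By~\eqref{eq:V}, the characteristic function $z=\E\cos tV$ solves this equation with
$x=\varepsilon^2t^2/2+2s\,\E(1-\cos tk)$. The function $\Theta(x)=1-\E e^{-xN}$ is
increasing and concave, and $\Theta(0)=0$. Jensen's inequality with weights $h^2$
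gives
\[
 1-\E\cos tV\geq\E\bigl[h^2\,\Theta\bigl(2sh^{-2}(1-\cos tk)\bigr);\ h>0\bigr].
\]
Integrate against $dt/(\pi t^2)$ on $(0,\infty)$, which turns $1-\cos ty$ into
$|y|/2$. We obtain
\begin{equation}\label{eq:jensen}
 \E V_+\geq\E\bigl[k\,h^2B(Ns/h^2);\ h>0\bigr].
\end{equation}
Here $N$ is independent of the pair, $B(\rho)=\E S_+$, and $S$ is the difference of
two independent $\Pois(\rho)$ variables.

Poisson summation by parts and Fourier inversion give
\[
 B(\rho)=\rho\,\Prob(S\in\{0,1\})
 =\frac{2\rho}\pi\int_{-1}^1\sqrt{1-y^2}\,e^{-4\rho y^2}\,dy
 \geq\sqrt{\frac\rho\pi}\Bigl(1-\frac1{16\rho}-\frac3{128\rho^2}\Bigr).
\]
The last step uses $\sqrt{(1-y^2)_+}\geq(1-y^2)(1+y^2/2)$ for all real $y$.

It remains to bound three moments of $N$. By~\eqref{eq:borel},
$\E N^{-1}=\int_0^\infty z\,dx=1-r/2$. Hence $\E N^{-1/2}\leq1-r/4$ and
$\E N^{-3/2}\leq1-r/2$. Substituting $z=e^{-y}$ also gives
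\[
 \E\sqrt N=\int_0^1\frac{dz}{\sqrt{\pi x}}
 =\int_0^\infty\Bigl(1-r\,\frac{1-e^{-y}}y\Bigr)^{-1/2}\frac{e^{-y}}{\sqrt{\pi y}}\,dy.
\]
Under this probability density, $(1-e^{-y})/y$ has mean $2\sqrt2-2>0.828$. By
Jensen's inequality, $\E\sqrt N\geq(1-0.828r)^{-1/2}$. Inserting these bounds
in~\eqref{eq:jensen} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
Take $h=0$ on pairs that meet $\mathcal A$, $h=h_0$ on pairs of bad trees, and
$h=h_1$ on the others. Then $\E h^2\leq1$. Combine~\eqref{eq:select} with
Lemma~\ref{lem:score} and let $\varepsilon\to0$.
\end{proof}

\section{The numerical certificate}\label{sec:cert}
Density $3.54$ corresponds to $(r,s)=(0,5.31)$. We join this point to
$(0.991,1.2)$ in fifteen pieces, using the following table. The entries
$s_i,r_i,h_0,h_1,\lambda_i$ are exact. The last two columns are rounded values of the
quantities defined below.

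\begin{center}
\begin{tabular}{rlllllll}
\toprule
$i$ & $s_i$ & $r_i$ & $h_0$ & $h_1$ & $\lambda_i$ & $\Lambda_i$ & $y_i(s_i)$\\
\midrule
0 & 5.31 & 0 & 1.702 & 0.606 & 2.116 & 2.118 & 0.99934\\
1 & 5.10 & 0.0637 & 1.719 & 0.602 & 2.151 & 2.153 & 0.93623\\
2 & 4.90 & 0.1229 & 1.734 & 0.598 & 2.182 & 2.184 & 0.87709\\
3 & 4.70 & 0.1812 & 1.748 & 0.594 & 2.212 & 2.214 & 0.81875\\
4 & 4.50 & 0.2387 & 1.761 & 0.590 & 2.241 & 2.242 & 0.76119\\
5 & 4.25 & 0.3095 & 1.775 & 0.586 & 2.277 & 2.278 & 0.69042\\
6 & 4.00 & 0.3789 & 1.787 & 0.583 & 2.311 & 2.313 & 0.62101\\
7 & 3.75 & 0.4469 & 1.797 & 0.581 & 2.346 & 2.347 & 0.55309\\
8 & 3.50 & 0.5133 & 1.806 & 0.579 & 2.377 & 2.380 & 0.48661\\
9 & 3.20 & 0.5910 & 1.815 & 0.578 & 2.419 & 2.421 & 0.40889\\
10 & 2.90 & 0.6660 & 1.823 & 0.576 & 2.455 & 2.460 & 0.33396\\
11 & 2.55 & 0.7495 & 1.830 & 0.576 & 2.505 & 2.506 & 0.25044\\
12 & 2.20 & 0.8274 & 1.837 & 0.574 & 2.540 & 2.543 & 0.17251\\
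13 & 1.80 & 0.9070 & 1.845 & 0.568 & 2.560 & 2.571 & 0.09297\\
14 & 1.50 & 0.9564 & 1.885 & 0.495 & 2.450 & 2.456 & 0.04355\\
15 & 1.20 & 0.9910 & & & & &\\
\bottomrule
\end{tabular}
\end{center}

The solution of~\eqref{eq:ode} with $\lambda=\lambda_i$ through
$(r_{i+1},s_{i+1})$ is $r=1-y_i(s)$, where
\[
 y_i(s)=\frac s{\lambda_i+1}-\frac1{\lambda_i-1}
 +c_i\Bigl(\frac{s_{i+1}}s\Bigr)^{(\lambda_i-1)/2},\qquad
 c_i=1-r_{i+1}-\frac{s_{i+1}}{\lambda_i+1}+\frac1{\lambda_i-1}.
\]
Let $q_i,\kappa_i$ be the values in~\eqref{eq:q} at $r_i$. Let $P_i$ be the smaller
of the values of $P$ at $(r_i,s_i)$ and $(r_{i+1},s_{i+1})$. Define $\iota_i$
by~\eqref{eq:iota}, using $P_i$ in the first term and $(r_i,s_{i+1})$ in the second.
Put $\Lambda_i=\min\{\iota_i(h_0),\kappa_i+\iota_i(h_1)\}$. Direct substitution shows
that, for $0\leq i\leq14$,
\begin{equation}\label{eq:checks}
 h_0^2+q_i(2+q_i)h_1^2<4,\qquad \lambda_i<\Lambda_i<\tfrac83,\qquad
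 c_i>0,\qquad y_i(s_i)<1-r_i.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the piece $r=1-y_i(s)$ for $s_{i+1}\leq s\leq s_i$. Since $c_i>0$, the
function $y_i$ is convex. By~\eqref{eq:checks}, $r$ is at least its value on the chord
from $(r_i,s_i)$ to $(r_{i+1},s_{i+1})$, and $r>r_i$ throughout. Also $r<1$, because
$y_i(s_{i+1})>0$ and~\eqref{eq:ode} gives $y_i'>0$ at any zero with $s>1$.

The function $P$ increases with $r$. It is monotone along the chord, because $P^2$ is
a ratio of affine functions. Hence $P\geq P_i$ on the piece. Moreover, $q$ decreases
and $\kappa$ increases with $r$. Proposition~\ref{prop:unit} therefore gives
$k_1\geq\Lambda_ik_2$ on the whole piece.

Since $\Lambda_i>\lambda_i$, Theorem~\ref{thm:dual} applies. If $(r_{i+1},s_{i+1})$ is
easy, then so is $(1-y_i(s_i),s_i)$, and hence so is $(r_i,s_i)$. The last point is
easy by Corollary~\ref{cor:base}. Therefore $(0,5.31)$ is easy.
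\end{proof}

\section{Mixed formulas beyond \texorpdfstring{$p=2/5$}{p=2/5}}\label{sec:mixed}
The threshold at $p=2/5$ is the point $r=s=1$.

\begin{proposition}\label{prop:zero}
There is $\eta_0>0$ such that the only price at $(r,s)$ is zero whenever
$1-\eta_0\leq r<1$ and $|s-1|\leq\eta_0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
We may assume $\eta_0<1$. For $1-\eta_0\leq r<1$, apply Theorem~\ref{thm:dual} to the
segment from $(r,1+\eta_0)$ to $(r,1-\eta_0)$. Its endpoint is easy by
Corollary~\ref{cor:base}. Thus every $(r,s)$ with $r<1$ and $s\leq1+\eta_0$ is easy.
The formula in the theorem has $r=(1-p)\alpha<1$ and $s\leq3p/(2(1-p))$, and the last
expression is at most $1+\eta_0$ if $\eta$ is small.
\end{proof}

Suppose that Proposition~\ref{prop:zero} fails. Then there is a sequence of nonzero
prices at points $(r,s)\to(1,1)$. All limits in this section are taken along this
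sequence. Put
\[
 \theta=\sqrt{\max(1-r,|s-1|)},\qquad\beta=1-\theta.
\]
The letters $c$ and $C$ denote positive absolute constants.

Let $u,u',k$ be the prices of two independent trees and of their pair. For
independent bundles, write $a=a(X)$, $b=a(Y)$, and $m=m(X,Y)$. A nonzero price has
$k_2>0$, by~\eqref{eq:euler}. We can therefore rescale it so that
\begin{equation}\label{eq:norm}
 \E(u\wedge u')^\beta=1,\qquad\text{and hence}\qquad
 F(x):=\Prob(u>x)\leq x^{-\beta/2}.
\end{equation}
We will prove incompatible bounds on $s\,\E k^\beta-\E m^\beta$.

\subsection{An entropy inequality}
Let $H(a,b)=ab/(a+b)$, with $H(0,0)=0$. Define
\[
 d(L,L')=|k-H(u,u')|\leq u\wedge u',\qquad
 J=\E\bigl[(u\wedge u')^{\beta-2}d^2\bigr],\qquad U=(1-r)\E u^\beta,
\]
where the integrand of $J$ is zero if $u\wedge u'=0$.

\begin{lemma}\label{lem:entropy}
$s\,\E k^\beta-\E m^\beta\geq c\theta J+U-o(\theta)$.
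\end{lemma}
\begin{proof}
Let $\varphi(x)=1-e^{-tx}$ and $\gamma=\E\varphi(a)$. Since $a$ is a compound Poisson
sum,
\[
 \gamma+\gamma^2/2\leq-\log(1-\gamma)=r\,\E\varphi(u)+s\,\E\varphi(k).
\]
Also $\gamma^2=\E[\varphi(a)+\varphi(b)-\varphi(a+b)]$, and~\eqref{eq:u} gives
$2\E\varphi(u)=\E[\varphi(a-m)+\varphi(b-m)]$. Integration against $t^{-1-\beta}dt$
replaces $\varphi(x)$ by a multiple of $x^\beta$. We obtain
\begin{gather}
 \E D+2U\leq2(s\,\E k^\beta-\E m^\beta),\label{eq:balance}\\
 D=2a^\beta+2b^\beta-(a+b)^\beta-(a-m)^\beta-(b-m)^\beta-2m^\beta.\nonumber
\end{gather}
If $a\wedge b=0$, then $D=0$. Otherwise we claim that, uniformly in
$0\leq m\leq a\wedge b$,
\begin{equation}\label{eq:D}
 D\geq\theta(a\wedge b)^\beta
 \Bigl(\frac{(m-H(a,b))^2}{2(a\wedge b)^2}-o(1)\Bigr).
\end{equation}
By homogeneity assume $a\geq b=1$, and fix a large $M$. For $a\leq M$, the ratio
$D/\theta$ converges uniformly to
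\[
 I(m)=\psi(a+b)+\psi(a-m)+\psi(b-m)+2\psi(m)-2\psi(a)-2\psi(b),
\]
where $\psi(x)=x\log x$. Both $I$ and $I'$ vanish at $m=H(a,b)$, and $I''\geq2$. Thus
$I\geq(m-H(a,b))^2$.

For $a>M$, put $z=1-m$ and $A=2-M^{-\theta}$. Concavity gives
$(a+1)^\beta+(a-1+z)^\beta\leq2a^\beta+\beta M^{-\theta}z$, and the binomial series
gives $2-2(1-z)^\beta\geq2\beta z+\beta\theta z^2$. Therefore
\[
 D\geq\beta\theta z^2+\beta Az-z^\beta\geq\theta\bigl(\beta z^2-A^{-\beta/\theta}\bigr).
\]
Here $A^{-\beta/\theta}\to1/M$ and $(m-H(a,b))^2\leq z^2+M^{-2}$. Since $M$ is
arbitrary, \eqref{eq:D} follows.

Subadditivity and~\eqref{eq:norm} give $\E(a\wedge b)^\beta\leq(r+s)^2$. With
probability bounded below, $X$ and $Y$ each consist of one unit clause. On this event
$(a,b,m)$ has the law of $(u,u',k)$. Thus $\E D\geq c\theta J-o(\theta)$,
and~\eqref{eq:balance} completes the proof.
\end{proof}

\subsection{The equality case cannot occur}
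\begin{lemma}\label{lem:rigid}
$J+U\geq c$.
\end{lemma}
\begin{proof}
\emph{Choice of scales.} For $i\in\mathbb Z$ put $w_i=2^{i\beta}F(2^i)^2$.
By~\eqref{eq:norm}, $c\leq\sum w_i\leq C$. Call $x=2^i$ \emph{regular} if $w_i>0$ and
$w_j\leq2^{|i-j|/4}w_i$ for all $j$. For each $j$, an index $i$ maximizing
$2^{-|i-j|/4}w_i$ is regular and satisfies $w_j\leq2^{-|i-j|/4}w_i$. Hence
\begin{equation}\label{eq:regular}
 \sum_{x\text{ regular}}x^\beta F(x)^2\geq c.
\end{equation}
Fix a regular $x$. Put $\rho=F(x)$ and $\mathcal W=\{L:x<u(L)\leq2x\}$. For
$\beta\geq3/4$, regularity gives $F(2x)\leq2^{-1/4}\rho$, and
$F(y)\leq\rho(x/y)^{5/8}$ for dyadic $y<x$. Thus
\begin{equation}\label{eq:window}
 \rho/7\leq\Prob(\mathcal W)\leq\rho,\qquad\int_0^xF(y)\,dy\leq Cx\rho.
\end{equation}

\emph{Every triple produces a defect.} Take $L_1,L_2,L_3\in\mathcal W$ with prices
$u_1,u_2,u_3$. Form the trees $M_1=(\{L_1,L_2\},\emptyset)$ and
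$M_2=(\{L_3\},\{L_1\})$. By~\eqref{eq:u} and~\eqref{eq:m},
\[
 u(M_1)=u_1+u_2,\quad u(M_2)=u_3-k(L_1,L_3),\quad
 k(M_1,L_3)=k(L_1,L_3)+k(M_2,L_2).
\]
The function $H$ fails the corresponding identity:
\begin{multline*}
 H(u_1,u_3)+H(u_3-H(u_1,u_3),u_2)-H(u_1+u_2,u_3)\\
 =\frac{u_2u_3^2}{u_3^2+u_2(u_1+u_3)}-\frac{u_2u_3^2}{(u_1+u_3)^2+u_2(u_1+u_3)}
 \geq8\delta x
\end{multline*}
for an absolute $\delta\in(0,1)$. Since $H$ is $1$-Lipschitz in each argument,
\begin{equation}\label{eq:triple}
 \max\{d(L_1,L_3),\,d(M_1,L_3),\,d(M_2,L_2)\}\geq2\delta x.
\end{equation}

\emph{Defects persist.} Fix $L^*\in\mathcal W$ and put
$\Psi(L)=(d(L,L^*)-\delta x)_+\leq2x$. Call a clause \emph{large} if its price exceeds
$\delta x$. Then $\Psi$ vanishes on trees that are not large.

Let $E_1$ be the event that $L=(X,Y)$ has exactly one large clause, and that this is
a unit clause of $X$. Let $E_2$ be the event that $L$ has the form $M_1$ or $M_2$
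above. These events are disjoint.

By~\eqref{eq:u} and~\eqref{eq:m}, passing from $L_0$ to $(X+L_0,Y)$ changes each of
$u$ and $k(\cdot,L^*)$ by at most $a(X)+a(Y)$. By~\eqref{eq:window}, a bundle has a
large clause with probability at most $C\rho$. Its other clauses have expected total
price at most $Cx\rho$. The Mecke formula therefore gives
\[
 \E[\Psi;E_1]\geq r\,\E\Psi-Cx\rho\,\Prob(\Psi>0).
\]
Since $\E\Psi\geq\E[\Psi;E_1]+\E[\Psi;E_2]$, it follows that
\begin{equation}\label{eq:persist}
 \E[\Psi;E_2]\leq Cx\rho\,\Prob(\Psi>0)+2(1-r)xF(\delta x).
\end{equation}

\emph{Summation.} Let $\pi_x=\Prob(L^*\in\mathcal W,\ d(L,L^*)>\delta x)$ for
independent $L,L^*$. Average~\eqref{eq:triple} over independent $L_1,L_2,L_3$. The
first alternative has probability at most $\rho\pi_x$. The root shapes of $M_1$ and
$M_2$ have probabilities bounded below, so Markov's inequality
and~\eqref{eq:persist} bound the other two. We obtain
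\[
 (\rho/7)^3\leq C\rho\bigl(\pi_x+(1-r)F(\delta x)\bigr).
\]
Multiply by $x^\beta/\rho$ and sum over regular $x$. The sets $\mathcal W$ are
disjoint, so $\sum x^\beta\pi_x\leq CJ$. Also
$\sum x^\beta F(\delta x)\leq C\,\E u^\beta$. Now apply~\eqref{eq:regular}.
\end{proof}

\subsection{Comparing a variable with a clause}
Let $k_{ij}$ be the prices of the pairs formed by a unit clause of $X$ and a unit
clause of $Y$. Put $\chi(x)=x^\beta-x$ and $\Xi=\sum_{i,j}\chi(k_{ij})-\chi(m)$. There
are $r^2$ such pairs on average. Equations~\eqref{eq:euler} and~\eqref{eq:u} give
$\E m=rk_2+\frac{4s}3k_3\geq r^2k_2+k_3$. Since $\E k^\beta\leq1$ and
$s-r^2\leq3\theta^2$, the last two lemmas imply that eventually
\begin{equation}\label{eq:final}
 c\theta\leq s\,\E k^\beta-\E m^\beta\leq\E\Xi-k_3+3\theta^2.
\end{equation}

\begin{lemma}\label{lem:Xi}
$\E\Xi=O(\theta)$. If $m\to0$ in probability, then $\E\Xi=o(\theta)$.
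\end{lemma}
\begin{proof}
Let $N$ be the number of trees in the clauses of $X$ and $Y$. Let $\nu$ be the third
largest of their prices and $k^*$ the largest $k_{ij}$, each taken to be zero if it
does not exist. Every $k_{ij}$ apart from one maximizer is at most $\nu\wedge m$.

Delete all clauses that contain a tree other than the two most expensive ones. Each
deletion lowers $m$ by at most $\nu$, by~\eqref{eq:m}. Afterwards, either one bundle
is empty or both are single unit clauses. Hence $k^*\leq m\leq k^*+N\nu$.

For small $\theta$ we have $|\chi'(x)|\leq C\theta(x^{-0.1}+x^{0.1})$. Therefore
\[
 |\Xi|\leq C\theta N^3\bigl((\nu\wedge m)^{0.9}+(\nu\wedge m)\,m^{0.1}\bigr).
\]
By~\eqref{eq:norm}, $\Prob(\nu>x\mid N)\leq N^3x^{-3\beta/2}$. Since $m$ is at most $N$
times the second largest price, $\Prob(m>x\mid N)\leq N^3x^{-\beta}$. All moments of
$N$ are bounded, and $2/3+0.1<1/1.2$. By H\"older's inequality, $\Xi/\theta$ is
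eventually bounded in $L^{1.2}$. Both assertions follow.
\end{proof}

\begin{lemma}\label{lem:die}
If $k_3\to0$, then $m\to0$ in probability.
\end{lemma}
\begin{proof}
Starting from $L=(X,Y)$, follow the unit clauses of $X$, then the unit clauses of
their first bundles, and so on. Let $\zeta(L)$ be the height of this branching
process. Its offspring law is $\Pois(r)$ with $r<1$, so $\zeta$ is tight along the
sequence. Put $e_j=\E[k(L,L')\wedge1;\ \zeta(L)<j]$, so that $e_0=0$.

Give the clauses of $X$ independent uniform arrival times and apply~\eqref{eq:m} at
each arrival. The part of $X$ present at a given time has density at most $e^{r+s}$
with respect to the law of a bundle. By the Mecke formula,
\[
 \E[m\wedge1;\ \zeta\leq j]\leq e^{r+s}(re_j+sk_3).
\]
In the other direction, $k(L,L')\leq m(X,Y+L')$ gives
\[
 re_{j+1}\leq\E[(m\wedge1)|Y|;\ \zeta\leq j]\leq C\,\E[m\wedge1;\ \zeta\leq j]^{1/2}.
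\]
By induction, both quantities tend to zero for every $j$. Tightness of $\zeta$
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
By~\eqref{eq:final} and Lemma~\ref{lem:Xi}, $k_3=O(\theta)\to0$. Lemma~\ref{lem:die}
gives $m\to0$ in probability, so $\E\Xi=o(\theta)$. This
contradicts~\eqref{eq:final}.
\end{proof}

\section{Relation to the interpolation formulation}
The proofs do not use this section. For a fixed formula, let $\phi$ be the fraction
of literals that are false in every optimal assignment. By the insertion identity
of~\cite{Vor}, adding a clause of $j$ independent literals raises the minimum number
of violations with probability $\phi^j$. The expected costs of clauses thus form a
moment sequence, and interpolation exploits the convexity of $\phi\mapsto\phi^j$.

The definition of a price asks for no such representation. It retains only those
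properties of insertion costs that correspond to operations an algorithm can perform.
This is why inequalities for prices give algorithms. Section~\ref{sec:unit} uses only
a few consequences of (P1)--(P3), and we do not claim that $3.54$ is the limit of the
method.

\section{LLM contribution and verification}
A language model developed the arguments and wrote this paper. The proofs have not
been formalized or checked by a human. The table in Section~\ref{sec:cert} was
computed without software, and its last column was cross-checked by applying
Simpson's rule to~\eqref{eq:ode}. Each inequality in~\eqref{eq:checks} can be verified
with a calculator. Theorems~\ref{thm:mixed} and~\ref{thm:dual} do not depend on the
table.

\end{document}
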